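# A short convergence proof for a quasi-Newton penalty barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for Armand's quasi-Newton penalty barrier method. The problem is assumed to have convex data with locally Lipschitz gradients and a Lagrangian that is strongly convex for some multiplier. Finite termination of the inner iterations follows from a direct bound on the residual. The behavior of the outer iterates, including the boundedness of the penalty parameters under the Slater condition, follows from a single inequality. The proof also shows that, for a feasible problem without a Slater point, every limit point of the primal iterates is optimal, with no change in the original update rule.

**Key words.** BFGS update, convex programming, exact penalty, global convergence, interior point method, primal-dual method.

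**AMS subject classification.** 65K05, 90C25, 90C51, 90C53.

## 1 Introduction

This paper concerns the problem

$$\begin{cases}\min f(x),\\ c(x)\le 0,\end{cases}\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and the components of $c:\mathbb R^n\to\mathbb R^m$ are convex and have locally Lipschitz gradients, and the Lagrangian is strongly convex for at least one multiplier. Building on work with Gilbert and Jan-Jégou [2, 3], Armand [1] proposed to solve (1.1) from an arbitrary starting point through the relaxation

$$\begin{cases}\min f(x)+\sigma^\top s,\\ c(x)\le s,\\ s\ge0.\end{cases}\tag{1.2}$$

Inner iterations of BFGS type approximately solve the optimality conditions of (1.2), perturbed by a barrier parameter $\mu$. Outer iterations drive $\mu$ to zero and raise the penalty vector $\sigma$ when the multipliers come too close to it. The main result of [1], Theorem 4.5 with its variant Theorem 4.7, says that the method is well defined and describes its behavior when (1.1) is infeasible, feasible or strictly feasible. In the last case, $\sigma$ changes only finitely often. We prove both theorems in full, as Theorem 4.3 below.

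Let us compare our proof with that of [1], the only earlier one we know. In [1], termination of the inner iterations is deduced from their r-linear convergence. This calls for the existence and uniqueness of a stationary point of the merit function, local strong convexity at that point, an error bound on the level sets, and an estimate of the gradient of the merit function. None of these is needed here. The stopping test involves only the residual of the perturbed optimality conditions, and the Newton equations bound this residual directly by the slope of the merit function at infinitely many iterations.

For the outer iterations, [1] uses asymptotic derivatives, limits of normalized multipliers and a study of the shifted sets $\{x:c(x)\le\bar s\}$, followed by a separate argument for the second update rule. We replace all this by the inequality

$$\tfrac a2\|x^j\|^2+\tfrac12(\sigma^j)^\top s^j\le K_y+(\lambda^j)^\top c(y),$$

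where $y$ is any point, $j$ is the outer iteration index, and $a>0$ and $K_y$ do not depend on $j$. The three cases of the theorem correspond to taking $y$ arbitrary, feasible or strictly feasible. The term $(\sigma^j)^\top s^j$ gives something more. The second update rule was introduced in [1] to secure feasible limit points for feasible problems without a Slater point. We find that the first rule already does so, and that these limit points are optimal.

Several ingredients are borrowed, and we reprove them. The slope formula (3.3) and the gap estimate (4.4) are Lemmas A.1 and 4.3 of [1] in a more compact notation. The first assertion of Lemma 2.2 comes from [3]. The trace and determinant argument for the BFGS matrices is due to Byrd and Nocedal [4]; for a recent use of it to bound the smallest gradient in the unconstrained case, see [6]. Bounding multipliers by evaluating the Lagrangian at a Slater point is classical. Laiu and Tits [8, Lemma 3.3] bound the shift variables of a convex quadratic program by means of a fixed dual point, an idea close to our inequality (2.3). Haeser, Hinder and Ye [7] use the convexity of the Lagrangian to obtain optimality and multiplier bounds when the primal iterates converge. De Marchi and Themelis [5] study a related penalty barrier scheme, and in the convex case they stabilize its penalty parameter under hypotheses that include bounded primal iterates.

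Section 2 contains the assumption and a coercivity estimate. Section 3 treats the inner iterations and Section 4 the outer ones.

## 2 Notation and assumption

Inequalities between vectors hold component by component, $\|\cdot\|$ is the Euclidean norm, and $e$ is a vector of ones. The letters $S$, $C$, $U$, $V$ denote the diagonal matrices built on the vectors $s$, $c$, $u$, $v$. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. A sequence is *stationary* if it is eventually constant. A function $\phi$ is strongly convex with modulus $\kappa>0$ if $\phi-\frac\kappa2\|\cdot\|^2$ is convex.

The Lagrangian of (1.1) is $\ell(x,\lambda):=f(x)+\lambda^\top c(x)$. A *primal-dual solution* of (1.1) is a pair $(x,\lambda)$ such that

$$\nabla_x\ell(x,\lambda)=0,\qquad c(x)\le0,\qquad \lambda\ge0,\qquad C(x)\lambda=0.\tag{2.1}$$

The problem is *strictly feasible* (the Slater condition) if $c(y)<0$ for some $y$.

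**Assumption 2.1** The functions $f,c_1,\dots,c_m$ are convex and differentiable on $\mathbb R^n$, with locally Lipschitz gradients. For some $\bar\lambda\in\mathbb R^m$, the function $\ell(\cdot,\bar\lambda)$ is strongly convex.

These are the hypotheses of [1], except that the Lipschitz condition is only required locally. We shall use twice the identity

$$f(x)+\sigma^\top s=\ell(x,\lambda)+\lambda^\top(s-c(x))+(\sigma-\lambda)^\top s,\tag{2.2}$$

first with a fixed multiplier, and later with the multiplier computed by the algorithm.

**Lemma 2.2** *Let Assumption 2.1 hold and let $\theta\in\mathbb R^m$, $\theta>0$. The functions $\ell(\cdot,\lambda)$ with $\lambda\ge\theta$ are strongly convex with a common modulus. Moreover, there are $a>0$ and $b\in\mathbb R$ such that, for all $x$, all $s\ge0$ and all $\sigma\ge2\theta$,*

$$f(x)+\sigma^\top s\ge a\|x\|^2-b+\theta^\top(s-c(x))+\tfrac12\sigma^\top s.\tag{2.3}$$

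**Proof.** Choose $t\in(0,1]$ with $t\bar\lambda\le\theta$. For $\lambda\ge\theta$, the function

$$\ell(\cdot,\lambda)-t\,\ell(\cdot,\bar\lambda)=(1-t)f+(\lambda-t\bar\lambda)^\top c$$

is convex, which proves the first assertion. Being strongly convex, $\ell(\cdot,\theta)$ is bounded below by a function $a\|\cdot\|^2-b$ with $a>0$. Now take $\lambda=\theta$ in (2.2) and use $\sigma-\theta\ge\sigma/2$. □

## 3 The inner iterations

In this section $\sigma>0$ and $\mu>0$ are fixed. To a triple $z=(x,s,\lambda)$ we attach the slacks of the $2m$ constraints of (1.2) and their multipliers:

$$u:=\begin{pmatrix}s-c(x)\\ s\end{pmatrix},\qquad v:=\begin{pmatrix}\lambda\\ \sigma-\lambda\end{pmatrix}.$$

The iterates lie in the open convex set $\mathcal Z_\sigma:=\{z:u>0,\ v>0\}$. The goal is to make the residual

$$r(z):=\big(\nabla_x\ell(x,\lambda),\ Uv-\mu e\big)$$

small. The derivatives of $u$ and $v$ along a direction $d=(d^x,d^s,d^\lambda)$ are

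$$u'=\begin{pmatrix}d^s-\nabla c^\top d^x\\ d^s\end{pmatrix},\qquad v'=\begin{pmatrix}d^\lambda\\ -d^\lambda\end{pmatrix}.$$

Given a symmetric positive definite matrix $M$, the quasi-Newton system [1, (3.3)] reads

$$Md^x+\nabla c\,d^\lambda=-\nabla_x\ell,\qquad Vu'+Uv'=\mu e-Uv.\tag{3.1}$$

The merit function of [1], with a constant $\tau>0$, is

$$\psi(z):=f(x)+\sigma^\top s-\mu\sum_{i=1}^{2m}\log u_i+\tau\sum_{i=1}^{2m}\big(u_iv_i-\mu\log(u_iv_i)\big).\tag{3.2}$$

**Lemma 3.1** *If $z\in\mathcal Z_\sigma$ and $M$ is symmetric positive definite, then (3.1) has exactly one solution $d$, and*

$$\Delta:=-\nabla\psi(z)^\top d=(d^x)^\top Md^x+(u')^\top U^{-1}Vu'+\tau\sum_{i=1}^{2m}\frac{(u_iv_i-\mu)^2}{u_iv_i}.\tag{3.3}$$

*In particular, $\Delta>0$ if $d\neq0$.*

**Proof.** The system is square. If $d$ solves it with zero right-hand sides, then

$$(d^x)^\top Md^x=-(d^x)^\top\nabla c\,d^\lambda=(u')^\top v'=-(u')^\top U^{-1}Vu'.$$

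This forces $d^x=0$ and $u'=0$, then $v'=0$, so $d=0$. The system is therefore nonsingular.

Let $d$ solve (3.1). The second equation gives $\mu U^{-1}e=v+v'+U^{-1}Vu'$, while

$$(v+v')^\top u'=\sigma^\top d^s-(\lambda+d^\lambda)^\top\nabla c^\top d^x.$$

Hence the first three terms of (3.2) have, along $d$, the derivative

$$\nabla f^\top d^x+\sigma^\top d^s-\mu e^\top U^{-1}u'=\big(\nabla f+\nabla c\,(\lambda+d^\lambda)\big)^\top d^x-(u')^\top U^{-1}Vu'.$$

By the first equation, $\nabla f+\nabla c\,(\lambda+d^\lambda)=-Md^x$. By the second, the derivative of $u_iv_i$ is $\mu-u_iv_i$, which yields the last term of (3.3). Finally, $\Delta=0$ implies $d^x=0$, $u'=0$ and $Uv=\mu e$, whence $v'=0$ and $d=0$. □

Fix $\omega\in(0,\frac12)$ and $0<\xi\le\xi'<1$. The inner algorithm starts from any $z_1\in\mathcal Z_\sigma$ and any symmetric positive definite $M_1$.

ALGORITHM $\mathrm A_{\sigma,\mu}$ (one inner iteration).

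1. Solve (3.1). Stop if $d=0$, in which case $r(z)=0$.
2. Starting with $\alpha=1$, replace $\alpha$ by a number in $[\xi\alpha,\xi'\alpha]$ until
$$z+\alpha d\in\mathcal Z_\sigma\quad\text{and}\quad\psi(z+\alpha d)\le\psi(z)-\omega\alpha\Delta.\tag{3.4}$$
Put $z_+:=z+\alpha d$.
3. With $\delta:=x_+-x$ and $\gamma:=\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)$, put
$$M_+:=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}.$$
If $\delta=0$, put $M_+:=M$.

Since $\mathcal Z_\sigma$ is convex, Step 2 is equivalent to the two successive backtracking loops of [1]. The convention for $\delta=0$ covers the case in which the BFGS formula has no meaning. We use two textbook facts about this formula [9, Chapter 6]: if $M$ is symmetric positive definite and $\gamma^\top\delta>0$, then so is $M_+$, and

$$\operatorname{tr}M_+=\operatorname{tr}M-\frac{\|M\delta\|^2}{\delta^\top M\delta}+\frac{\|\gamma\|^2}{\gamma^\top\delta},\qquad \det M_+=\frac{\gamma^\top\delta}{\delta^\top M\delta}\det M.\tag{3.5}$$

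**Lemma 3.2** *Under Assumption 2.1, the set $\mathcal L:=\{z\in\mathcal Z_\sigma:\psi(z)\le\psi(z_1)\}$ is compact, and on it the components of $u$ and $v$ stay in a compact subinterval of $(0,\infty)$.*

**Proof.** Apply (2.3) with $\theta=\sigma/2$ and put $w:=\frac12(\sigma,\sigma)\in\mathbb R^{2m}$. Then

$$\psi(z)\ge a\|x\|^2-b+\sum_{i=1}^{2m}(w_iu_i-\mu\log u_i)+\tau\sum_{i=1}^{2m}\big(u_iv_i-\mu\log(u_iv_i)\big).$$

Every term on the right is bounded below, so every term is bounded above on $\mathcal L$. Thus $x$ is bounded, and the numbers $u_i$ and $u_iv_i$, hence also $v_i$, stay in a compact subinterval of $(0,\infty)$. It follows that $\mathcal L$ is bounded and that its closure lies in $\mathcal Z_\sigma$. It is closed because $\psi$ is continuous on $\mathcal Z_\sigma$. □

**Theorem 3.3** *Under Assumption 2.1, Algorithm $\mathrm A_{\sigma,\mu}$ is well defined. Either it stops at a zero of $r$, or its iterates satisfy $\liminf_{k\to\infty}\|r(z_k)\|=0$.*

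**Proof.** While $M$ is positive definite, Lemma 3.1 shows that Step 1 can be carried out and that Step 2 terminates. The iterates remain in $\mathcal L$. On $\mathcal L$, both $x$ and $\lambda$ are bounded and the components of $\lambda$ are bounded away from zero. By Lemma 2.2 and the Lipschitz condition, there are constants $\kappa,L>0$ such that

$$\gamma^\top\delta\ge\kappa\|\delta\|^2,\qquad\|\gamma\|\le L\|\delta\|\tag{3.6}$$

at every iteration. Thus $M$ remains positive definite. Suppose that the algorithm does not stop. Below, all constants are independent of the index $k$, which we mostly omit.

*The matrices.* The function $\Psi(M):=\operatorname{tr}M-\log\det M$ is positive on positive definite matrices, since $t>\log t$ for each eigenvalue $t$. Hence $\Psi(M_+)\ge\Psi(M)-1$ at infinitely many iterations, which we call *good*. At a good iteration with $\delta\ne0$, put

$$p:=\frac{\|M\delta\|^2}{\delta^\top M\delta},\qquad q:=\frac{\delta^\top M\delta}{\|\delta\|^2}.$$

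From (3.5) and (3.6),

$$-1\le\Psi(M_+)-\Psi(M)\le L^2/\kappa-\log\kappa-p+\log q,$$

so $p-\log q\le\beta$ for a constant $\beta>0$. This gives $1/q\le\exp\beta$. It also gives $p\le2\beta$, because $q\le p$ by the Cauchy-Schwarz inequality, so that $\log q\le p/2$. As $\delta=\alpha d^x$, we obtain

$$\|d^x\|^2+\|Md^x\|^2\le(\exp\beta+2\beta)\,(d^x)^\top Md^x.\tag{3.7}$$

This is trivial when $\delta=0$, so it holds at every good iteration.

*The residual.* By (3.3), (3.7) and Lemma 3.2, at good iterations the vectors $d^x$, $Md^x$, $u'$ and $Uv-\mu e$ are all $O(\sqrt\Delta)$. The second equation in (3.1) shows that $v'$ is $O(\sqrt\Delta)$. So are $d^s$ and $d^\lambda$, which are blocks of $u'$ and $v'$. The first equation then shows the same for $\nabla_x\ell$. Thus, for a constant $K$ and all good iterations,

$$\|d\|^2+\|r(z)\|^2\le K\Delta.\tag{3.8}$$

*The step length.* Since $\Delta\le\|\nabla\psi(z)\|\,\|d\|$, inequality (3.8) shows that $d$ is bounded over the good iterations. Choose $\eta>0$ such that the compact set of points within distance $\eta$ of $\mathcal L$ lies in $\mathcal Z_\sigma$. The gradient $\nabla\psi$ is locally Lipschitz on $\mathcal Z_\sigma$, so it has a Lipschitz constant $L'$ on that set. At a good iteration, if $\alpha\|d\|\le\eta$, then $z+\alpha d\in\mathcal Z_\sigma$ and

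$$\psi(z+\alpha d)\le\psi(z)-\alpha\Delta+\tfrac12L'\alpha^2\|d\|^2\le\psi(z)-\big(1-\tfrac12L'K\alpha\big)\alpha\Delta.$$

Hence there is a constant $\bar\alpha\in(0,1]$ such that every $\alpha\in(0,\bar\alpha]$ satisfies (3.4), and the accepted step length is at least $\xi\bar\alpha$. By (3.8), for every good $k$,

$$\psi(z_k)-\psi(z_{k+1})\ge\frac{\omega\xi\bar\alpha}{K}\,\|r(z_k)\|^2.$$

The left-hand side tends to zero, because $\{\psi(z_k)\}$ is decreasing and bounded below. So $r(z_k)\to0$ along the good iterations. □

## 4 The overall algorithm

Fix vectors $\underline\sigma>0$ and $\sigma^1>0$ in $\mathbb R^m$. The barrier parameters $\mu^j$ and the tolerances $\epsilon_l^j,\epsilon_c^j,\epsilon_s^j$ are positive and tend to zero, and are otherwise arbitrary.

ALGORITHM A (outer iteration $j$).

1. Run Algorithm $\mathrm A_{\sigma^j,\mu^j}$ from any point of $\mathcal Z_{\sigma^j}$ and any symmetric positive definite matrix, until an iterate $z^j=(x^j,s^j,\lambda^j)$ satisfies
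$$\begin{cases}\|\nabla_x\ell(x^j,\lambda^j)\|\le\epsilon_l^j,\\ \|(S^j-C(x^j))\lambda^j-\mu^je\|\le\epsilon_c^j,\\ \|S^j(\sigma^j-\lambda^j)-\mu^je\|\le\epsilon_s^j.\end{cases}\tag{4.1}$$
2. For $i=1,\dots,m$, put
$$\sigma_i^{j+1}:=\begin{cases}\sigma_i^j&\text{if }\sigma_i^j\ge\nu_i^j+\underline\sigma_i,\\ \max(1.1\,\sigma_i^j,\ \nu_i^j+\underline\sigma_i)&\text{otherwise.}\end{cases}\tag{4.2}$$

The vector $\nu^j$ selects the update rule. The *componentwise rule*, that of [1, Theorem 4.5], takes $\nu^j:=\lambda^j$. The *uniform rule*, that of [1, Theorem 4.7], takes $\nu^j:=\|\lambda^j\|_\infty e$, with $\sigma^1$ and $\underline\sigma$ multiples of $e$, so that all components of $\sigma^j$ are equal. Everything below applies to both rules.

Under Assumption 2.1, Step 1 ends after finitely many inner iterations by Theorem 3.3. The sequence $\{z^j\}$ is therefore well defined. The corresponding vectors $u^j$ and $v^j$ are positive, and $U^jv^j\to0$ by (4.1).

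**Lemma 4.1** *For each $i$, either $\sigma_i^j\to\infty$, or $\{\sigma_i^j\}$ is stationary and $s_i^j\to0$. If $\{\lambda^j\}$ is bounded, the second alternative holds for every $i$.*

**Proof.** Each use of the second line of (4.2) multiplies $\sigma_i^j$ by at least $1.1$. If this happens infinitely often, then $\sigma_i^j\to\infty$. Otherwise $\{\sigma_i^j\}$ is stationary and $\sigma_i^j-\lambda_i^j\ge\underline\sigma_i$ for large $j$, so that $s_i^j(\sigma_i^j-\lambda_i^j)\to0$ gives $s_i^j\to0$. If $\{\lambda^j\}$ is bounded, the second line is no longer used once $\sigma_i^j\ge\sup_l\nu_i^l+\underline\sigma_i$, which excludes the first alternative. □

**Lemma 4.2** *Under Assumption 2.1, there is $a>0$ and, for each $y\in\mathbb R^n$, a constant $K_y$ such that for all $j$*

$$\tfrac a2\|x^j\|^2+\tfrac12(\sigma^j)^\top s^j\le K_y+(\lambda^j)^\top c(y).\tag{4.3}$$

**Proof.** By (2.2), the convexity of $\ell(\cdot,\lambda^j)$ and the first test in (4.1),

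$$\begin{aligned}f(x^j)+(\sigma^j)^\top s^j&=\ell(x^j,\lambda^j)+(u^j)^\top v^j\\&\le f(y)+(\lambda^j)^\top c(y)+\epsilon_l^j\|x^j-y\|+(u^j)^\top v^j.\end{aligned}\tag{4.4}$$

By (2.3) with $\theta=\sigma^1/2$, the left-hand side is at least $a\|x^j\|^2-b+\frac12(\sigma^j)^\top s^j$. On the right-hand side,

$$\epsilon_l^j\|x^j-y\|\le\tfrac a2\|x^j\|^2+\frac{(\epsilon_l^j)^2}{2a}+\epsilon_l^j\|y\|.$$

Since $\{\epsilon_l^j\}$ and $\{(u^j)^\top v^j\}$ are bounded, (4.3) follows. □

**Theorem 4.3** *Let Assumption 2.1 hold. With either update rule, Algorithm A produces an infinite sequence $\{z^j\}$ satisfying (4.1), with the following properties.*

- (i) *If (1.1) is infeasible, then $\|\lambda^j\|\to\infty$, and $\sigma_i^j\to\infty$ for at least one $i$.*
- (ii) *If (1.1) is feasible, then $\{x^j\}$ is bounded, $s^j\to0$, and every limit point of $\{x^j\}$ is a solution of (1.1).*
- (iii) *If (1.1) is strictly feasible, then in addition $\{\sigma^j\}$ is stationary, $\{\lambda^j\}$ is bounded, and every limit point of $\{(x^j,\lambda^j)\}$ is a primal-dual solution of (1.1).*

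**Proof.** The existence of the sequence was noted above. We begin with an observation. Suppose that, for some $y$, the numbers $(\lambda^j)^\top c(y)$ are bounded above on an infinite set $J$ of indices. By (4.3), $x^j$ and each of the positive products $\sigma_i^js_i^j$ are bounded on $J$. Then $s_i^j\to0$ along $J$ in both alternatives of Lemma 4.1. Since $c(x^j)<s^j$, the bounded sequence $\{x^j\}_{j\in J}$ has only feasible limit points.

(i) If $\{\lambda^j\}$ had a bounded subsequence, the observation, with any $y$, would produce a feasible point. Hence $\|\lambda^j\|\to\infty$. As $0<\lambda^j<\sigma^j$, one of the nondecreasing sequences $\{\sigma_i^j\}$ tends to infinity.

(ii) Let $y$ be any feasible point. Then $(\lambda^j)^\top c(y)\le0$ for all $j$. By the observation, $\{x^j\}$ is bounded, its limit points are feasible, and $s^j\to0$. Moreover, (4.4) gives $\limsup_j f(x^j)\le f(y)$, so these limit points are optimal.

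(iii) Take $y$ with $c(y)<0$. By (4.3),

$$\sum_{i=1}^m\lambda_i^j\,|c_i(y)|\le K_y.$$

So $\{\lambda^j\}$ is bounded, and $\{\sigma^j\}$ is stationary by Lemma 4.1. At a limit point of $\{(x^j,\lambda^j)\}$, the two inequalities in (2.1) hold by (ii) and $\lambda^j>0$. The two equalities follow from the first two tests in (4.1), since $s^j\to0$. □

## 5 Concluding remarks

Theorem 4.3 contains Theorems 4.5 and 4.7 of [1]. It adds that the whole sequence $\{\|\lambda^j\|\}$ diverges for infeasible problems. For feasible problems, it adds that the limit points of $\{x^j\}$ are optimal and that $s^j\to0$ under the componentwise rule as well.

The Lipschitz condition and the BFGS update enter only through Theorem 3.3. The conclusions of Theorem 4.3 therefore hold for any inner solver that returns a point of $\mathcal Z_{\sigma^j}$ satisfying (4.1).

We have not revisited the rates of convergence of the inner iterates [1, Theorems 3.5 and 3.6], nor the convergence to a center of the optimal set under strict complementarity [1, Theorem 4.10]. These are separate results, and the proof above shows that the global convergence theorem does not depend on them.

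## References

[1] P. Armand. A quasi-Newton penalty barrier method for convex minimization problems. Rapport de recherche 2002-01, LACO, Université de Limoges, 2002.

[2] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A feasible BFGS interior point algorithm for solving convex minimization problems. *SIAM Journal on Optimization*, 11(1):199–222, 2000.

[3] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou. A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach. *Mathematical Programming*, 92(3):393–424, 2002.

[4] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26(3):727–739, 1989.

[5] A. De Marchi and A. Themelis. A penalty barrier framework for nonconvex constrained optimization. arXiv:2406.09901, 2024.

[6] L. Ding, Q. Jin, J. Yang, and B. Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

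[7] G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. arXiv:1707.07327, 2017.

[8] M. P. Laiu and A. L. Tits. An infeasible-start framework for convex quadratic optimization, with application to constraint-reduced interior-point methods. arXiv:1912.04335, 2019.

[9] J. Nocedal and S. J. Wright. *Numerical Optimization*. Second edition, Springer, New York, 2006.
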